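# Quasilinearization for Single-Input Fixed-Endpoint Control Problems: An Exact Lie Bracket Criterion for Global Convergence on Short Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-endpoint optimal control problems for a smooth single-input system $\dot x=a(x)+ub(x)$ for which $b,\mathrm{ad}_ab,\dots,\mathrm{ad}_a^{n-1}b$ are independent. The control is box-constrained, and the cost is separable and strongly convex in the control. Quasilinearization replaces such a problem by convex subproblems with linear dynamics, which can be solved through their Fenchel duals. Near the boundary of the reachable set, the multipliers can be unbounded and the subproblems infeasible.

We analyze the method with full steps along a frame adapted to the brackets, with the box enlarged by $\vartheta^N$ at step $N$. Suppose that each $[b,\mathrm{ad}_a^jb]$ lies in the span of $b,\dots,\mathrm{ad}_a^jb$. Then there is a horizon bound, independent of the target, below which every reachable target has exactly one extremal. The method converges to this global minimizer from every initial control, at a linear rate that is uniform over the closed reachable set. If the target is unreachable, the method stops after finitely many steps. No constraint qualification and no assumption on the iterates is needed.

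The bracket condition is also necessary when time-dependent control costs are allowed: if it fails, global convergence fails on arbitrarily short horizons.

## 1 Introduction

Steering a nonlinear system between two given states with a bounded control, at least cost, is a basic problem of optimal control. Quasilinearization [2] approaches it by repeatedly linearizing the dynamics and solving the resulting convex problem.

Wang, Wu and Yu [1] combined this technique with the Fenchel duality scheme of Burachik, Kaya and Majeed [3]. For a free endpoint, they proved that full steps converge on short horizons if the iterates are bounded. For a constrained endpoint they added a line search, and stated that cluster points satisfy the optimality conditions. That statement assumes controllable subproblems, bounded iterates, bounded multipliers and equicontinuous controls.

Other convergence results leave a similar gap. The theory of Newton and Gauss–Newton methods is local and starts from a regular solution [4, 5, 6]. Global results for successive convexification concern stationarity of limit points, and do not give global optimality [7, 8]. Roulet et al. [9] prove convergence to the global optimum for a class of discrete-time systems related to feedback linearization, but leave control constraints open. Polyak's convexity theorem [10] treats small $L^2$ balls of controls rather than boxes.

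The free-endpoint argument works because a short horizon makes the costate small. With a fixed endpoint and a bounded control, the costate can be arbitrarily large on every horizon. For targets on the boundary of the reachable set, a normal multiplier need not exist.

In this paper we determine, among single-input systems $\dot x=a(x)+ub(x)$ with $b,\dots,\mathrm{ad}_a^{n-1}b$ independent, those for which a short horizon is nevertheless enough. The criterion is

$$[b,\mathrm{ad}_a^jb]\in\operatorname{span}\{b,\mathrm{ad}_ab,\dots,\mathrm{ad}_a^jb\}\quad\text{for all }j. \tag{LB}$$

Assume (LB) and a strongly convex control cost. For $T\le T_0$ and $C_0T\le\vartheta\le1/2$, the full-step method of Section 6 satisfies

$$\|u^N-\bar u\|_1+\|x^N-\bar x\|_\infty\le CT\vartheta^{N/(n+1)},$$

where $(\bar x,\bar u)$ is the unique global minimizer. The constants are the same for all initial controls and all reachable targets, including abnormal ones. The method also detects unreachable targets. If (LB) fails, then on every sufficiently short horizon there is a time-dependent quadratic cost for which the method has a nonoptimal fixed point.

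Bracket conditions of this type come from the bang-bang theorems of Krener [11] and Sussmann [12]. Related conditions describe when a time-optimal problem is asymptotically linear [13]. To our knowledge, they have not been connected with the convergence of quasilinearization. Our main tool is Lemma 4.1, which bounds the *product* of a costate and a state variation when neither factor is controlled well enough alone. The Fenchel–Young inequality turns this bound into a contraction.

We borrow linearization along a frame from optimization on Lie groups [15], and the use of weights and interpolation from small-time controllability [16]. The parity argument in Lemma 3.1 is the one behind the generalized Legendre–Clebsch condition [14].

Section 2 introduces the weights. Section 3 states the problem and its quasilinearization. Sections 4 and 5 prove the primal and dual estimates. Section 6 gives the algorithm, and Section 7 proves convergence and the necessity of (LB). Section 8 contains examples, and Section 9 concludes.

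## 2 Preliminaries

Throughout, $0<T\le1$ and function norms are taken on $[0,T]$. Vectors are indexed by $0,\dots,n-1$, and $e_k$ are the unit vectors. The shift $S$ is given by $(Sy)_0=0$ and $(Sy)_k=y_{k-1}$.

A *chain matrix* is a measurable matrix function $A=S+\Delta$, where $\Delta$ is bounded and $\Delta_{kj}=0$ for $k>j$. An absolutely continuous function $y$ is *pinned* if $y(0)=y(T)=0$.

We write $\lesssim$ for an inequality up to a constant factor, and $\approx$ for a two-sided one. Constants may depend on $n$ and on the stated bounds for the data. They never depend on $T$, the target, a multiplier or the iteration number.

For a vector $y$ with entries of modulus at most one, put

$$Y_k(y)=\max_j|y_j|^{\max\{1,(k+1)/(j+1)\}}.$$

Then $Y_k$ is nonincreasing in $k$ and $Y_k^{1/(k+1)}$ is nondecreasing. Let $\eta\le1$. If $|y_l|,|r_l|\le\eta^{l+1}$ for all $l$, then

$$Y_i(y)Y_j(r)\le\eta\max\{Y_k(y),Y_k(r)\}\quad\text{for }i+j\ge k. \tag{2.1}$$

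Indeed, the maximum $Z_k$ on the right is at most $\eta^{k+1}$. For $i,j\le k$ the product is at most $Z_k^{(k+2)/(k+1)}$. Otherwise one factor is at most $Z_k$ and the other at most $\eta$. The two monotonicity properties also give

$$|\rho_k|\lesssim Y_k(y)+\eta Y_k(r)\ \ \forall k\quad\Longrightarrow\quad Y_k(\rho)\lesssim Y_k(y)+\eta Y_k(r)\ \ \forall k. \tag{2.2}$$

Let $\omega$ be a real polynomial of degree less than $n$. Its jet $J\omega=((-1)^k\omega^{(k)})_k$ solves $-\dot\varphi=S^\top\varphi$. Write $\omega=c\prod_{i=1}^{n-1}p_i$, where the $p_i$ are complex polynomials of degree at most one with $\|p_i\|_\infty=1$. The *weight* $\Phi=\Phi[\omega]$ is defined by

$$\sum_k\Phi_k(t)h^k=|c|\prod_i\bigl(|p_i(t)|+h/T\bigr).$$

Let $\tau_i$ minimize $|p_i|$ on $[0,T]$, and put $\varepsilon_i=T|p_i(\tau_i)|$. We have $|p_i'|\le2/T$, $\ 1\le|p_i(\tau_i)|+T|p_i'|$ and $|p_i'||t-\tau_i|\le2|p_i(t)|$. Hence

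$$T|p_i(t)|\approx|t-\tau_i|+\varepsilon_i. \tag{2.3}$$

**Lemma 2.1.** *The weight depends continuously on $\omega$, and:*

1. *$\Phi_0=|\omega|$ and $|\omega^{(k)}|\lesssim\Phi_k\lesssim T^{-k-1}\|\omega\|_1$.*
2. *$\Phi_k\lesssim\Phi_j$ for $k\le j$.*
3. *$\Phi_k(t)\lesssim\sum_{l\ge k}\Phi_l(s)|t-s|^{l-k}$.*
4. *If $|v|\lesssim1$, then $\int|\omega v|\gtrsim(\|v\|_1/T)^n\|\omega\|_1$.*

*Proof.* By (2.3), $|\omega(t)|\gtrsim|c|\,(\min_i|t-\tau_i|/T)^{n-1}$, so $\|\omega\|_1\approx|c|T$. Statements 1–3 follow by expanding the product. For 4, remove intervals around the $\tau_i$ whose lengths are a small fixed multiple of $\|v\|_1$. They carry at most half of $\|v\|_1$, and the lower bound for $|\omega|$ applies on the rest. Continuity follows from compactness of the normalized factors and uniqueness of factorization. ∎

For a bounded vector function we set

$$\mathcal N_\Phi(y)=\operatorname*{ess\,sup}_t\ \max_k\ \Phi_k(t)\,Y_k(y(t)).$$

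## 3 Nonlinear Optimal Control Problem with Control and Terminal Constraints

Let $U_s(t)=[\alpha(t)-s,\beta(t)+s]$ for $s\ge0$. We consider

$$\text{(NP)}\quad\left\{\begin{aligned}\min\ &\int_0^Tf(x)+g(t,u)\,dt\\ \text{subject to }\ &\dot x=a(x)+ub(x),\quad x(0)=x_0,\quad x(T)=x_f,\\ &u(t)\in U_0(t).\end{aligned}\right.$$

We use the convention $[V,V']=(DV')V-(DV)V'$ and the following hypotheses.

**(H1)** The fields $a,b$ are smooth on an open set $\Omega\subset\mathbb R^n$, and $b,\mathrm{ad}_ab,\dots,\mathrm{ad}_a^{n-1}b$ are independent there. The function $f$ is $C^2$, and $x_0$ lies in a fixed compact set $K\subset\Omega$.

**(H2)** The bounds are measurable, with $-L\le\alpha\le\beta\le L$. The function $g$ is integrable in $t$. On $U_1(t)$ it is $L$-Lipschitz and $R$-strongly convex in $u$, where $R>0$.

The target is *reachable* if (NP) is feasible. For small $T$, all admissible trajectories stay in a fixed compact neighborhood $K'\subset\Omega$ of $K$. Weak compactness of the controls and convexity of $g$ then give a minimizer for every reachable target.

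### 3.1 Adapted Frames and Optimality Conditions

Let $D_j=\operatorname{span}\{b,\dots,\mathrm{ad}_a^jb\}$. Condition (LB), required throughout $\Omega$, says that $[b,D_j]\subset D_j$ for all $j$.

Fix smooth fields $b_0=b,b_1,\dots,b_{n-1}$ with $b_{j+1}-[b_j,a]\in D_j$. The *canonical* choice is $b_{j+1}=[b_j,a]$. Let $B(x)$ be the invertible matrix with these columns.

**Lemma 3.1.** *Under (LB), $[D_i,D_j]\subset D_{i+j}$. If (LB) fails, the least index at which it fails somewhere in $\Omega$ is odd.*

*Proof.* In the canonical frame, the Jacobi identity gives

$$[b_{i+1},b_j]+[b_i,b_{j+1}]=[[b_i,b_j],a].$$

If the inclusion holds for $i+j<m$, it follows that $[b_i,b_{m-i}]\equiv(-1)^i[b,b_m]$ modulo $D_m$. This proves the first claim by induction. For even $m$, taking $i=m/2$ gives $[b,b_m]\in D_m$. ∎

Define a matrix $A$ and a bilinear map $\Gamma$ by

$$B\,A(x,u)y=\sum_jy_j[b_j,a+ub],\qquad B\,\Gamma(y,r)=\sum_{i,j}y_jr_i[b_j,b_i].$$

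Under (LB), $A$ is a chain matrix and $|\Gamma_k(y,r)|\lesssim\sum_{i+j\ge k}|y_jr_i|$.

For a Lipschitz curve $x$ and a control $u$, the *defect* $r$ is defined by

$$\dot x=a(x)+ub(x)+B(x)r.$$

If $(x,u,r)$ depends on a parameter $s$ and $\partial_sx=B(x)y$, equality of mixed derivatives gives

$$\dot y=A(x,u)y+\Gamma(y,r)+(\partial_su)e_0+\partial_sr. \tag{3.1}$$

In particular, $\dot y=Ay+ve_0$ is the variational equation along a trajectory.

Put $F=B^\top\nabla f$. A feasible pair $(\bar x,\bar u)$ is an *extremal* if there is $(\lambda_0,\bar\varphi)\ne0$, with $\lambda_0\in\{0,1\}$, such that

$$-\dot{\bar\varphi}=A(\bar x,\bar u)^\top\bar\varphi-\lambda_0F(\bar x),\qquad \bar u(t)\in\arg\max_{u\in U_0(t)}\{\bar\varphi_0(t)u-\lambda_0g(t,u)\}. \tag{3.2}$$

The multiplier is *normal* if $\lambda_0=1$ and *abnormal* otherwise. By Pontryagin's principle [17], every minimizer is an extremal.

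### 3.2 Quasilinearization Technique for Problem (NP)

Let $X(x,y)$ be the time-one flow of $\sum y_jb_j$ starting at $x$. For $x\in K'$, the map $X(x,\cdot)$ is a diffeomorphism on a fixed ball about zero.

Suppose that $x^N$ joins $x_0$ to $x_f$ and that $(x^N,u^N)$ has defect $r^N$. Write $A^N=A(x^N,u^N)$. The next subproblem is

$$(Q^{N+1})\quad\left\{\begin{aligned}\min\ &\int_0^TF(x^N)\cdot z+\tfrac12z^\top W^Nz+g(t,u)\,dt\\ \text{subject to }\ &\dot z=A^Nz+(u-u^N)e_0-r^N,\quad z(0)=z(T)=0,\\ &u(t)\in U_{\vartheta^{N+1}}(t).\end{aligned}\right.$$

Here $W^N$ is any measurable positive semidefinite matrix with $|W^N|\le L$. For convex $f$ one can take $B^\top\nabla^2fB$, after increasing $L$. A feasible subproblem has a unique solution $(z^{N+1},u^{N+1})$, and the new curve is $X(x^N,z^{N+1})$.

**Remark 1.**

(1) For an equation $\xi^{(n)}=h(\xi,\dots,\xi^{(n-1)})+u$, the coordinate fields in reverse order form an adapted frame. Then $X(x,z)=x+Bz$, and the dynamics are linearized exactly as in [1].

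(2) We do not expand $g$. The subproblem is linear-quadratic when $g$ is quadratic.

**Lemma 3.2.** *Assume (LB). Let $(x,u)$ and $(X(x,y),u^+)$ have defects $r$ and $r^+$, with $|u|,|u^+|\lesssim1$ and $X(x,sy)\in K'$ for $0\le s\le1$. Suppose that $|y_k|,|r_k|\le\eta^{k+1}$ for a sufficiently small $\eta$. Put*

$$\xi=\dot y-Sy-(u^+-u)e_0+r,\qquad \mu_k=Y_k(y)+\eta Y_k(r).$$

*Then, at almost every time:*

1. *if $|\xi_k|\lesssim\mu_k$ for all $k$, then $|r_k^+|\lesssim\mu_k$ for all $k$;*
2. *if $r^+=0$, then $|\xi_k|\lesssim\mu_k$ for all $k$.*

*The constants do not depend on $\eta$.*

*Proof.* Write the defect of $(X(x,sy),(1-s)u+su^+)$ as $(1-s)r+\pi(s)$. Then $\pi(0)=0$ and $\pi(1)=r^+$. By (3.1),

$$\partial_s\pi=\xi-(A-S)y-(1-s)\Gamma(y,r)-\Gamma(y,\pi).$$

If $y=r=0$, then $r^+=\xi$. Otherwise use the norm $\|p\|=\max_k|p_k|/\mu_k$. By (2.1), the second and third terms have norm $O(1)$, and $\Gamma(y,\cdot)$ has operator norm $O(\eta)$. Gronwall's inequality gives $\|r^+-\xi\|\lesssim1+\eta\|\xi\|$, which proves both claims. ∎

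## 4 Estimates for the Primal Linear Problem

**Lemma 4.1.** *Let $A$ be a chain matrix and let $T$ be sufficiently small. If $y$ is pinned and $\dot y=Ay+\rho$, then for every weight $\Phi$,*

$$\Phi_k(t)|y_j(t)|\lesssim\int_0^T\sum_l\Phi_l|\rho_l|\qquad(k\le j,\ 0\le t\le T).$$

*Proof.* By Lemma 2.1(2) it is enough to take $j=k$. It is also enough to take $A=S$. Indeed, the forcing $\Delta y$ adds at most $CT\sup_{t,k}\Phi_k|y_k|$ to the right side, and this can be absorbed.

The inequality is linear in $\Phi$. Using (2.3) and expanding in the $\varepsilon_i$, we may therefore assume that

$$\sum_k\Phi_k(s)h^k=\prod_{i=1}^q(|s-\tau_i|+h),\qquad q\le n-1.$$

Denote the right side of the claimed inequality by $D$. By continuity we may fix $t\notin\{\tau_i\}$.

For a polynomial $p$ of degree less than $n$ we have $(Jp\cdot y)'=Jp\cdot\rho$. Since $y$ is pinned,

$$\mathcal L(p):=\Phi_0(t)\,Jp(t)\cdot y(t)=\Phi_0(t)\int_0^tJp\cdot\rho=-\Phi_0(t)\int_t^TJp\cdot\rho. \tag{4.1}$$

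Put $\ell_i(s)=(s-\tau_i)/(t-\tau_i)$ and $\ell_I=\prod_{i\in I}\ell_i$. We claim that $|\mathcal L(\ell_I)|\lesssim D$ for every $I\subset\{1,\dots,q\}$.

Suppose first that all $\tau_i$ with $i\notin I$ lie to the right of $t$. For these $i$ and $s\le t$ we have $|t-\tau_i|\le|s-\tau_i|$. Hence $\Phi_0(t)|\ell_I^{(l)}(s)|\le l!\,\Phi_l(s)$, and the first integral in (4.1) gives the claim. If they all lie to the left, use the second integral.

In the remaining case there are $i,j\notin I$ with $\tau_i<t<\tau_j$. The functions $\ell_i,\ell_j$ equal one at $t$ and have slopes of opposite sign, so the constant $1$ is a convex combination of them. Thus $\ell_I$ is a convex combination of $\ell_{I\cup\{i\}}$ and $\ell_{I\cup\{j\}}$. The claim follows by downward induction on $|I|$.

Finally, for $|I|=k$, the polynomial

$$\prod_{i\in I}(1-\ell_i(s))=\frac{(t-s)^k}{\prod_{i\in I}(t-\tau_i)}$$

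is a signed sum of $2^k$ of the $\ell_{I'}$. Applying $\mathcal L$ gives $\prod_{i\notin I}|t-\tau_i|\,|y_k(t)|\lesssim D$. Summing over $I$ completes the proof. ∎

The next lemma extends this bound to the powers that occur in Lemma 3.2.

**Lemma 4.2.** *Let $y$ be pinned, with $|y_k|\lesssim T^{k+1}$ and $\dot y=Sy+ve_0+\rho$, where $|v|\lesssim1$ and $|\rho_k|\le1$. For small $T$ and every weight,*

$$\mathcal N_\Phi(y)\lesssim\int\Phi_0|v|+T\mathcal N_\Phi(\rho).$$

*Proof.* Denote the right side by $D$. Lemma 4.1 gives $\Phi_k|y_j|\lesssim D$ for $j\ge k$.

Let $j<k$ and $y_j(t)\ne0$. Put $h=\epsilon|y_j(t)|^{1/(j+1)}$ with a small constant $\epsilon$, so that $h\le T/2$. We must show that $\Phi_k(t)h^{k+1}\lesssim D$. Take an interval $I\subset[0,T]$ of length $h$ with endpoint $t$.

Suppose that for some $i\le k$ we have $|\rho_i(s)|>h^i$ on a subset of $I$ of positive measure. At such points, $Y_l(\rho(s))\ge h^{i(l+1)/(i+1)}\ge h^l$ for $l\ge k$. Lemma 2.1(3) then gives

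$$\Phi_k(t)h^{k+1}\lesssim\sum_{l\ge k}\Phi_l(s)h^{l+1}\lesssim h\,\mathcal N_\Phi(\rho)\le D.$$

Otherwise $y_k$ differs on $I$ by $O(h^{k+1})$ from the polynomial

$$P(s)=\sum_{i\le k}y_i(t)\frac{(s-t)^{k-i}}{(k-i)!},$$

and $\max_I|P|\gtrsim|y_j(t)|h^{k-j}=\epsilon^{-j-1}h^{k+1}$. By Markov's inequality, $|P|$ exceeds half of its maximum on a subinterval of length $\gtrsim h$. For small $\epsilon$ we have $|y_k|\ge h^{k+1}$ there.

Choose $s$ in this subinterval at distance $\gtrsim h$ from every $\tau_i$. Then $\Phi_k(t)\lesssim\Phi_k(s)$ by (2.3). Hence $\Phi_k(t)h^{k+1}\lesssim\Phi_k(s)|y_k(s)|\lesssim D$. ∎

## 5 The Dual Problem

### 5.1 Formulation and Optimality Conditions

Let $\psi(t,\sigma)=\max\{\sigma u-g(t,u):u\in U_{\vartheta^{N+1}}(t)\}$. As in [1, 3], the Fenchel dual of $(Q^{N+1})$ is

$$\text{(DP)}\quad\left\{\begin{aligned}\max\ &\int_0^T\varphi\cdot(u^Ne_0+r^N)-\tfrac12y^\top W^Ny-\psi(t,\varphi_0)\,dt\\ \text{subject to }\ &-\dot\varphi=(A^N)^\top\varphi-F(x^N)-W^Ny.\end{aligned}\right.$$

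Let $z_u$ solve the state equation of $(Q^{N+1})$ with $z_u(0)=0$. Suppose that

$$0\in\operatorname{int}\{z_u(T):u(t)\in U_{\vartheta^{N+1}}(t)\}. \tag{5.1}$$

Then the convex optimal value, as a function of the terminal state, has a subgradient at zero. The corresponding costate $\varphi^{N+1}$ satisfies

$$\begin{aligned}-\dot\varphi^{N+1}&=(A^N)^\top\varphi^{N+1}-F(x^N)-W^Nz^{N+1},\\ u^{N+1}(t)&=\arg\max_{u\in U_{\vartheta^{N+1}}(t)}\{\varphi_0^{N+1}(t)u-g(t,u)\}.\end{aligned} \tag{5.2}$$

The pair $(\varphi^{N+1},z^{N+1})$ solves (DP) with zero duality gap. Property (5.1) will be proved in Theorem 7.1.

### 5.2 Estimates for the Dual Variables

In both lemmas, $A=S+\Delta$ is a chain matrix and $T$ is sufficiently small.

**Lemma 5.1.** *Let $\Phi$ be a weight or a sum of two weights. Suppose that $|E_k|\le\gamma\Phi_k$ for all $k$, where $\gamma\in L^1$. Then $-\dot\zeta=A^\top\zeta+E$ has a solution with $|\zeta_k|\lesssim\|\gamma\|_1\Phi_k$.*

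*Proof.* We may assume $\Phi\ne0$. On the functions $\rho=\dot y-Ay$ with $y$ pinned, define the functional $\rho\mapsto\int E\cdot y$. By Lemma 4.1, its modulus is $\lesssim\|\gamma\|_1\int\sum_k\Phi_k|\rho_k|$.

By the Hahn–Banach theorem, it is represented by a function $\zeta$ with the stated bound. The identity $\int\zeta\cdot(\dot y-Ay)=\int E\cdot y$ is the weak form of the required equation. ∎

**Lemma 5.2.** *For every solution of $-\dot\varphi=A^\top\varphi$ there is a weight $\Phi$ with $|\varphi_k|\lesssim\Phi_k$ and $\Phi_0\approx|\varphi_0|$. In particular, if $\varphi\ne0$ then $\varphi_0\ne0$ almost everywhere.*

*Proof.* For a polynomial $\omega$, let $\mathcal Z(\omega)$ be the set of $\zeta$ such that $J\omega+\zeta$ solves the equation and $|\zeta_k|\le CT\Phi_k[\omega]$. For a suitable $C$ this set is nonempty, by Lemma 5.1 with $E=\Delta^\top J\omega$. It is convex and compact, and it has closed graph in $\omega$ by Lemma 2.1.

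Identify $\omega$ with $J\omega(0)$, and use the norm $\|p\|=\max_kT^k|p_k|$. Lemma 2.1(1) gives $\|\zeta(0)\|\lesssim T\|J\omega(0)\|$. For small $T$, the correspondence

$$J\omega(0)\mapsto\{\varphi(0)-\zeta(0):\zeta\in\mathcal Z(\omega)\}$$

therefore maps the ball of radius $2\|\varphi(0)\|$ into itself. Kakutani's theorem gives a fixed point. For it, $\varphi=J\omega+\zeta$, and $\Phi[\omega]$ has the required properties. ∎

## 6 Algorithm Design for Problem (NP)

For $p\in\mathbb R^n$, let $v_p$ be the polynomial of degree less than $n$ that steers $\dot z=Sz+v_pe_0$ from $0$ to $p$ in time $T$. Put

$$\mathcal P=\{p:|p_k|\le n(2L+1)T^{k+1}\text{ for all }k\}.$$

**Algorithm 1 (sequential dual method with full steps).**

**Step 1.** Choose $\vartheta$ and any measurable $\tilde u$ with values in $U_0$. Let $\tilde x$ be its trajectory from $x_0$. If there is no $p\in\mathcal P$ with $X(\tilde x(T),p)=x_f$, stop and report that $x_f$ is unreachable.

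**Step 2.** Let $z^0$ be the path generated by $v_p$. Set $x^0=X(\tilde x,z^0)$, $u^0=\tilde u+v_p$ and $N=0$.

**Step 3.** If $(Q^{N+1})$ is infeasible, stop and report that $x_f$ is unreachable. Otherwise compute its solution $(z^{N+1},u^{N+1})$, directly or through (DP).

**Step 4.** Set $x^{N+1}=X(x^N,z^{N+1})$, increase $N$ by one, and return to Step 3.

## 7 Convergence Analysis

### 7.1 Convergence under the Bracket Condition

In this subsection we assume (H1), (H2), (LB) and

$$T\le T_0,\qquad C_0T\le\vartheta\le\tfrac12. \tag{7.1}$$

The constant $T_0$ is sufficiently small and $C_0$ is sufficiently large. These and all other constants depend only on $a,b$, the frame, $f,K,L$ and $R$.

By scaling, $|v_p|\le C_1$ for $p\in2\mathcal P$. Put $L'=L+1+C_1$. A *comparison trajectory* is a solution $(\bar x,\bar u)$ of the state equation from $x_0$ to $x_f$ with $|\bar u|\le L'$. For such a trajectory, define $y^N$ and $v^N$ by

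$$\bar x=X(x^N,y^N),\qquad v^N=\bar u-u^N.$$

The lemmas below apply to all iterates that the algorithm produces.

**Lemma 7.1.** *The $k$th components of $z^N$, $r^N$ and $y^N$ are $O(T^{k+1})$. Every reachable target passes Step 1. Every target that passes Step 1 is reached by a control with values in $U_{C_1}$.*

*Proof.* Suppose that $y(0)=0$ and $\dot y=Sy+ve_0+\rho$, with $|v|\le V$ and $|\rho_k|\le T^k$. Successive integration gives

$$|y_k|\le n(V+1)T^{k+1}. \tag{7.2}$$

Put $M=n(2L'+1)$ and $\eta=\Lambda T$ with $\Lambda>M$. Assume that $|r_k^N|\le\eta^{k+1}$. Then $x^N$ has bounded speed and stays within $O(T)$ of $x_0$.

As long as $|y_k^N|\le\eta^{k+1}$ for all $k$, Lemma 3.2(2) shows that the forcing $\rho_k$ is $O(\eta^{k+1})$. For small $T$ this is at most $T^k$, so (7.2) gives the better bound $|y_k^N|\le MT^{k+1}$. By continuity, that bound holds on all of $[0,T]$. The same argument applies to $z^{N+1}$, using its linear equation.

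Lemma 3.2(1) now gives $|r_k^{N+1}|\le C((MT)^{k+1}+\eta^{k+2})$, with $C\ge1$ independent of $\Lambda$. This is at most $\eta^{k+1}$ if $\Lambda=2CM$ and $T$ is small. The bound for $r^0$ follows in the same way, since $(\tilde x,\tilde u)$ has no defect.

Next write a trajectory from $x_0$ as $X(\tilde x,y)$. If its control lies in $U_0$, then (7.2) with $V=2L$ gives $y(T)\in\mathcal P$. If its control is $\tilde u+v_q$ with $q\in2\mathcal P$, then $y_k(T)=q_k+O(T^{k+2})$. For $p\in\mathcal P$, the map $q\mapsto p+q-y(T)$ thus sends $2\mathcal P$ into itself. Brouwer's theorem gives the last claim. ∎

Define the linearization error $\rho^N$ by

$$\dot y^N=A^Ny^N+v^Ne_0-r^N+\rho^N.$$

The function $w=y^N-z^{N+1}$ is pinned and satisfies

$$\dot w=A^Nw+v^{N+1}e_0+\rho^N. \tag{7.3}$$

We control the history of the iteration by the scalar functions

$$m_0=1,\qquad m_{N+1}=|v^{N+1}|+\tfrac\vartheta4\,m_N.$$

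**Lemma 7.2.** *For every weight $\Phi$,*

$$\mathcal N_\Phi(y^N)+\mathcal N_\Phi(\rho^N)\lesssim\int\Phi_0m_N,\qquad \mathcal N_\Phi(z^{N+1})\lesssim\int\Phi_0(m_N+|v^{N+1}|).$$

*Proof.* Omit the subscript $\Phi$, and put $q_N=\int\Phi_0|v^N|+T\mathcal N(r^N)$. Lemma 3.2 and (2.2) give

$$\mathcal N(\rho^N)\lesssim\mathcal N(y^N)+T\mathcal N(r^N),\qquad \mathcal N(r^{N+1})\lesssim\mathcal N(z^{N+1})+T\mathcal N(r^N).$$

Apply Lemma 4.2 to $y^N$ and $z^{N+1}$, and absorb the terms $T\mathcal N(y^N)$ and $T\mathcal N(z^{N+1})$. This gives

$$\mathcal N(y^N)\lesssim q_N,\qquad \mathcal N(z^{N+1})\lesssim q_N+\int\Phi_0|v^{N+1}|.$$

Hence $q_{N+1}\le2\int\Phi_0|v^{N+1}|+CTq_N$. Lemmas 2.1(1) and 7.1 give $q_0\lesssim\int\Phi_0$. Since $CT\le\vartheta/4$, we conclude that $q_N\lesssim\int\Phi_0m_N$. ∎

**Lemma 7.3.** *Let $-\dot\varphi=A^\top\varphi$, where $A$ is $A(\bar x,\bar u)$ or one of the $A^i$, and put $\sigma=\varphi_0$. Then*

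$$\Bigl|\int\varphi\cdot\rho^N\Bigr|\lesssim T\int|\sigma|m_N, \tag{7.4}$$

$$\int|\sigma|m_N\le(\tfrac\vartheta2)^N\|\sigma\|_1+4\sum_{j=1}^N(\tfrac\vartheta2)^{N-j}\int\bigl(\sigma(u^j-\bar u)\bigr)_+. \tag{7.5}$$

*Proof.* Take the weight from Lemma 5.2. Then (7.4) follows from Lemma 7.2.

For $w=y^{j-1}-z^j$, equation (7.3) gives

$$\int\sigma v^j=-\int\varphi\cdot\rho^{j-1}-\int\varphi\cdot(A^{j-1}-A)w.$$

The last integrand contains only products $\varphi_kw_l$ with $k\le l$. Lemmas 4.1 and 7.2 therefore yield

$$\Bigl|\int\sigma v^j\Bigr|\lesssim T\int|\sigma|(|v^j|+m_{j-1}).$$

Now use the identity $|\sigma v^j|=2(\sigma(u^j-\bar u))_++\sigma v^j$. After absorption we obtain

$$\int|\sigma|m_j\le4\int(\sigma(u^j-\bar u))_++\tfrac\vartheta2\int|\sigma|m_{j-1}.$$

Iterating gives (7.5). ∎

We can now show that the algorithm decides feasibility correctly.

**Theorem 7.1.** *Assume (H1), (H2), (LB) and (7.1). For every initial control:*

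*(a) If $x_f$ is reachable, Algorithm 1 never stops, and (5.1) holds at every step.*

*(b) If the algorithm produces $(x^N,u^N)$, then $x_f$ is reached by a control with values in $U_s$ for some $s\lesssim\vartheta^N$. If $x_f$ is unreachable, the algorithm stops after finitely many steps.*

*Proof.* (a) Take a feasible comparison trajectory, and suppose that (5.1) first fails at index $N$. By separation, there is a nonzero solution of $-\dot\varphi=(A^N)^\top\varphi$ with $\varphi(T)\cdot z_u(T)\le0$ for all $u$ with values in $U_{\vartheta^{N+1}}$. Put $\sigma=\varphi_0$. Pairing $\varphi$ with $y^N-z_u$ gives

$$\int\sigma(u-\bar u)\le\int\varphi\cdot\rho^N.$$

Let $d=\int\max_{u\in U_0(t)}\sigma(u-\bar u)\,dt\ge0$. Then $\int(\sigma(u^j-\bar u))_+\le d+\vartheta^j\|\sigma\|_1$. Maximizing over $u$ and applying Lemma 7.3 gives

$$d+\vartheta^{N+1}\|\sigma\|_1\le CT\bigl(d+\vartheta^N\|\sigma\|_1\bigr).$$

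This is impossible, because $\sigma\ne0$ and $CT<\vartheta$.

(b) By Lemma 7.1 and weak compactness, there is a least $s\in[0,C_1]$ for which some control $\bar u$ with values in $U_s$ reaches $x_f$. Assume $s>0$.

Write $u=u'+su''$ with $u'\in U_0$ and $|u''|\le1$, and apply Pontryagin's principle to the minimization of the parameter $s$. It gives a solution of $-\dot\varphi=A(\bar x,\bar u)^\top\varphi$ such that $\bar u$ maximizes $\sigma u$ over $U_s$, where $\sigma=\varphi_0$. The cost multiplier equals $\|\sigma\|_1$, so nontriviality forces $\varphi\ne0$.

We have $(\sigma(u^j-\bar u))_+\le\vartheta^j|\sigma|$, so (7.5) gives

$$\int|\sigma v^N|\lesssim\vartheta^N\|\sigma\|_1. \tag{7.6}$$

On the other hand, $\bar u$ is almost everywhere an endpoint of $U_s$. Hence $|v^N|\ge s-\vartheta^N$ for $N\ge1$, and $s\lesssim\vartheta^N$. An unreachable target has $s>0$, which bounds $N$. ∎

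**Theorem 7.2.** *Assume (H1), (H2), (LB) and (7.1). For every reachable target, (NP) has exactly one extremal $(\bar x,\bar u)$, and it is the global minimizer. For every initial control, Algorithm 1 satisfies*

$$\|u^N-\bar u\|_1+\|x^N-\bar x\|_\infty\le CT\vartheta^{N/(n+1)}, \tag{7.7}$$

*where $C$ is independent of the target and of the initial control.*

*Proof.* We prove (7.7) for an arbitrary extremal. The iterates do not depend on which extremal is chosen, so uniqueness follows. Since a minimizer exists and is an extremal, this proves the theorem.

Put $\bar\sigma=\bar\varphi_0$ and $\delta_N=\|v^N\|_1/T\lesssim1$. It suffices to prove

$$\delta_N^{\,n+1}\lesssim\vartheta^N. \tag{7.8}$$

Indeed, Lemma 7.2 with the weight $\Phi[1]$ gives $\|x^N-\bar x\|_\infty\lesssim\|m_N\|_1$, and (7.7) follows by summing a geometric series.

If the multiplier is abnormal, (7.6) holds with $\sigma=\bar\sigma$, by the same argument as above. Lemmas 5.2 and 2.1(4) then give $\delta_N^n\lesssim\vartheta^N$. We may therefore assume that the multiplier is normal.

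*Step 1: the primal gap.* The costate $\bar\varphi$ differs by $O(T)$ from a solution of the homogeneous equation. Add $\Phi[1]$ to the weight that Lemma 5.2 assigns to this solution. The sum $\bar\Phi$ satisfies

$$1+|\bar\varphi_k|\lesssim\bar\Phi_k,\qquad \bar\Phi_0\approx1+|\bar\sigma|.$$

Let $\hat u^j$ be the projection of $u^j$ onto $U_0$, and define

$$G(u)=g(t,u)-g(t,\bar u)-\bar\sigma(u-\bar u),\qquad \Theta=\int(1+|\bar\sigma|),\qquad P_j=\int G(\hat u^j)+\Theta\vartheta^j.$$

For $u\in U_0$, condition (3.2) and (H2) give

$$G(u)\ge\tfrac R2|u-\bar u|^2,\qquad |\bar\sigma||u-\bar u|\le G(u)+L|u-\bar u|.$$

Since $|u^j-\hat u^j|\le\vartheta^j$ and $\Theta\ge T$, we obtain for $j\ge1$

$$\|v^j\|_1\lesssim\sqrt{TP_j},\qquad \int\bar\Phi_0|v^j|\lesssim P_j+\|v^j\|_1. \tag{7.9}$$

We prove by induction that $P_j\le C_*\Theta\vartheta^j$ for a constant $C_*\ge1$. Assume this for $1\le j\le N$, where $N\ge0$, and put

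$$H=C_*\Theta\vartheta^N+P_{N+1},\qquad \epsilon=\|m_N\|_1+\|v^{N+1}\|_1.$$

The constants below do not depend on $C_*$. By (7.9) and boundedness of the controls, $\epsilon\lesssim\min\{T,\sqrt{TH}\}$. Hence

$$\epsilon\bigl(H+\sqrt{TH}\bigr)\lesssim TH. \tag{7.10}$$

*Step 2: splitting the costate error.* By Theorem 7.1(a), the costate $\varphi^{N+1}$ in (5.2) exists. The difference $\varphi^{N+1}-\bar\varphi$ solves the adjoint equation for $A^N$ with forcing

$$E=(A^N-A(\bar x,\bar u))^\top\bar\varphi-F(x^N)+F(\bar x)-W^Nz^{N+1}.$$

The chain structure gives $|E_k|\lesssim(|v^N|+|y^N|+|z^{N+1}|)\bar\Phi_k$. By Lemma 7.2 with $\Phi[1]$, the factor in parentheses has $L^1$ norm $\lesssim\epsilon$. Lemma 5.1 therefore gives

$$\varphi^{N+1}-\bar\varphi=\chi+\zeta,\qquad -\dot\chi=(A^N)^\top\chi,\qquad |\zeta_k|\lesssim\epsilon\bar\Phi_k.$$

*Step 3: the dual gap.* Put $\tau=\varphi_0^{N+1}-\bar\sigma=\chi_0+\zeta_0$, and define

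$$G^*=\max_{u\in U_{\vartheta^{N+1}}}\{\tau(u-\bar u)-G(u)\}\ge0,\qquad d=\int G^*.$$

By (5.2), the maximum is attained at $u^{N+1}$. Testing it with $\hat u^j$ and with $\bar u+\vartheta^{N+1}\operatorname{sign}\tau$ gives the Fenchel–Young inequalities

$$\bigl(\tau(\hat u^j-\bar u)\bigr)_+\le G^*+G(\hat u^j),\qquad \vartheta^{N+1}\|\tau\|_1\le d+C\Theta\vartheta^{N+1}. \tag{7.11}$$

The first of these implies

$$\bigl(\chi_0(u^j-\bar u)\bigr)_+\le G^*+G(\hat u^j)+\vartheta^j|\tau|+|\zeta_0v^j|.$$

Insert this into (7.5) for $\chi$. Using the induction hypothesis, (7.9), (7.10), and then the second inequality in (7.11), we get

$$\int|\chi_0|m_N\lesssim d+H+\vartheta^N\|\tau\|_1\lesssim d/\vartheta+H. \tag{7.12}$$

*Step 4: contraction.* Pairing (7.3) with $\chi$ gives $\int\chi_0v^{N+1}=-\int\chi\cdot\rho^N$. Therefore, by (7.4), (7.9), (7.10) and (7.12),

$$d+\int G(u^{N+1})=-\int\tau v^{N+1}=\int\chi\cdot\rho^N-\int\zeta_0v^{N+1}\lesssim T(d/\vartheta+H).$$

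Replacing $u^{N+1}$ by $\hat u^{N+1}$ changes the left side by $O(\Theta\vartheta^{N+1})$. Thus

$$d+P_{N+1}\le C\Theta\vartheta^{N+1}+CT\bigl(d/\vartheta+C_*\Theta\vartheta^N+P_{N+1}\bigr).$$

For $CT\le\vartheta/4$, this gives $P_{N+1}\le(2C+C_*/2)\Theta\vartheta^{N+1}$. The choice $C_*=\max\{1,4C\}$ closes the induction.

*Step 5: removing the multiplier from the estimate.* The first inequality in (7.9) now gives

$$\delta_N^2\lesssim\vartheta^N\Theta/T.$$

Apply Lemma 2.1(4) to the two summands of $\bar\Phi$. Together with the second inequality in (7.9), this gives

$$\delta_N^n\lesssim\vartheta^N+\delta_NT/\Theta.$$

Multiply the last inequality by $\delta_N$ and use the previous one. The result is (7.8). ∎

**Remark 2.**

(1) Accuracy $\varepsilon$ in (7.7) requires $O(\log(1/\varepsilon))$ subproblems, uniformly over all reachable targets.

(2) Theorem 7.2 also gives information on long horizons. An extremal that stays in $K$ is the unique minimizer between its own endpoints on every subinterval of length at most $T_0$, however large its costate is.

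### 7.2 Necessity of the Bracket Condition

**Theorem 7.3.** *Suppose that $a,b$ satisfy (H1) but not (LB). Take $f=0$, $W^N=0$ and $U_0=[-1,1]$. There are $x_0\in\Omega$ and a constant $L$ with the following property. For every sufficiently small $T$, let $x_f$ be the endpoint of the control $u=0$. Then there are two costs of the form $g=\frac12u^2+\sigma(t)u$, satisfying (H2), such that:*

*(a) For the first cost, $u=0$ is an extremal but not a local minimizer, and Algorithm 1 started at $\tilde u=0$ stays there.*

*(b) For the second cost, $u=0$ is a strict local minimizer in $L^\infty$. There are feasible initial controls arbitrarily close to it whose $L^2$ distance from it is more than doubled by the first step.*

*Proof.* We compute the second variation in the canonical frame. Along $u=0$ the variational equation is

$$\dot y=Sy+c(x)y_{n-1}+ve_0$$

for a smooth vector function $c$. This is a chain system, so by Lemma 5.2 the endpoint map $\mathcal E$ has a surjective derivative at zero. Let $\mathcal V=\ker\mathcal E'(0)$.

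Let $m=2i+1$ be the least index at which (LB) fails (Lemma 3.1). Choose $x_0$ and $k>m$ such that $\gamma=\Gamma_k(e_m,e_0)\ne0$ at $x_0$. Let $\varphi$ solve the homogeneous adjoint equation with $\varphi(0)=\kappa T^{-m-1}e_k$. Then

$$\varphi=\kappa T^{-m-1}(e_k+O(T)),\qquad |\varphi_l|\lesssim|\kappa|T^{-l}\quad(l\le m).$$

In particular, $\sigma=\varphi_0$ is bounded independently of $T$. For the cost with this $\sigma$, the control $u=0$ is a normal extremal with costate $\varphi$. By (5.2) it is a fixed point of the algorithm.

On $\mathcal V$, the Hessian of the Lagrangian is $\|v\|_2^2-\mathcal Q(v)$. Differentiating the variational equation once more gives

$$\mathcal Q(v)=\int\varphi\cdot\bigl[v\,\Gamma(y,e_0)+(Dc\,By)\,y_{n-1}\bigr]dt.$$

We have $|y_j|\lesssim T^{j+1/2}\|v\|_2$. For $j<m$, the first term contains only products $\varphi_ly_j$ with $l\le j$. Hence all contributions other than $\kappa\gamma T^{-m-1}\int vy_m$ are $O(|\kappa|T)\|v\|_2^2$. Since $y$ is pinned, $i+1$ integrations by parts give

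$$\mathcal Q(v)=\kappa'\,T^{-2i-2}\|y_i\|_2^2+O(|\kappa|T)\|v\|_2^2,\qquad \kappa'=(-1)^{i+1}\kappa\gamma.$$

The space $\mathcal V$ has codimension $n$, so it contains a nonzero polynomial $v$ of degree at most $n$. For this $v$, scaling gives $T^{-2i-2}\|y_i\|_2^2\ge c_0\|v\|_2^2$, with $c_0>0$ independent of small $T$.

Take $\kappa'=3/c_0$. For small $T$ the Hessian has a negative direction in $\mathcal V$. The second-order necessary condition fails, which proves (a).

Now take $\kappa'=-3/c_0$. For small $T$ the Hessian is at least $\frac12\|v\|_2^2$ on $\mathcal V$, so zero is a strict local minimizer.

Let $\nu$ be the terminal multiplier, so that $\sigma=\mathcal E'(0)^*\nu$. Let $\mathcal K$ be the operator of the form $\nu\cdot\mathcal E''(0)$, and let $\Pi_u$ be the orthogonal projection onto $\ker\mathcal E'(u)$. The operator $\mathcal K$ has a bounded kernel, and its form equals $\mathcal Q$ on $\mathcal V$. Thus $\Pi_0\mathcal K$ has a bounded eigenfunction $v\in\mathcal V$ with eigenvalue less than $-2$.

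By the implicit function theorem there are feasible controls $u_s=sv+O(s^2)$. Start the algorithm at $u_s$. For small $s$ the box is inactive, and the first step minimizes $\int g$ over $u_s+\ker\mathcal E'(u_s)$. Since $\Pi_{u_s}\mathcal E'(u_s)^*\nu=0$,

$$u^1=u_s-\Pi_{u_s}(u_s+\sigma)=s\,\Pi_0\mathcal Kv+O(s^2).$$

This proves (b). ∎

Theorems 7.2 and 7.3 give the criterion.

**Corollary 7.4.** *For fields $a,b$ satisfying (H1), the following are equivalent.*

1. *Condition (LB) holds.*
2. *For all $K,f,L,R$ there is $T_0>0$ such that every feasible problem (NP) satisfying (H2) with $T\le T_0$ has exactly one extremal.*
3. *For all $K,f,L,R$ there is $T_0>0$ such that, for every such problem, Algorithm 1 with $\vartheta=1/2$ converges to a global minimizer from every initial control.*

## 8 Examples

**Example 1 (systems that satisfy the condition).** Under (H1), condition (LB) is automatic for $n\le2$. It holds for every feedback linearizable system, since there each $D_j$ is involutive. In particular, it holds for the van der Pol dynamics used in the two fixed-endpoint examples of [1].

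The condition is strictly weaker than feedback linearizability. For

$$\dot x=(u,\ x_1,\ x_2,\ x_3+x_2^2)$$

near the origin, the canonical frame is $\partial_1,\ \partial_2,\ \partial_3+2x_2\partial_4,\ (1-2x_1)\partial_4$. Condition (LB) holds, although $[b_1,b_2]\notin D_2$.

**Example 2 (a full step moves away from the global minimizer).** Consider

$$\dot x=(u,\ x_1,\ x_2+x_1^2),\qquad x(0)=x(T)=0,\qquad |u|\le1,$$

with $f=0$ and $g=\frac12u^2-50(1-t/T)^2u$. Here (LB) fails at $j=1$.

On the feasible set the cost equals $\frac12\|u\|_2^2+100T^{-2}\|x_1\|_2^2$, so zero is the unique minimizer. The variation $y_0=\cos(2\pi t/T)-\cos(4\pi t/T)$, $v=\dot y_0$, belongs to $\mathcal V$ and gives

$$\mathcal Q(v)/\|v\|_2^2=-20/\pi^2<-2.$$

Thus the behavior in Theorem 7.3(b) occurs at the global minimizer, on every horizon.

**Example 3 (the box must be enlarged).** For $\dot x=u+x^2$, $|u|\le1$ and $x(0)=0$, the target $\tan T$ is reachable. The linearization along a curve $x^N$ is

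$$\dot x=u+x^2-(x-x^N)^2.$$

With the original box, this gives $(\arctan x)'\le1$, and equality throughout forces $x^N=\tan t$. Without enlargement, the subproblem is therefore infeasible along every curve except the solution itself.

**Example 4 (the result is specific to one input).** Consider the fully actuated system

$$\dot x_1=u_1+x_2^2,\qquad \dot x_2=u_2,\qquad |u_i|\le1,\qquad x(0)=0,$$

with cost $\frac12\|u\|_2^2$. The target $(T+\delta,0)$ is reachable for $0<\delta\le T^3/12$, but only with $u_2\ne0$. The symmetry $u_2\mapsto-u_2$ gives two distinct minimizers on every horizon.

## 9 Conclusion

For the single-input systems in (H1), condition (LB) decides whether full-step quasilinearization with a shrinking enlargement of the box solves all short-horizon fixed-endpoint problems in our class. When it holds, feasibility of the subproblems, attainment of their duals and global optimality of the limit are all consequences of the analysis. The convergence rate remains uniform up to the boundary of the reachable set.

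The results assume exact solution of the continuous-time subproblems. We have not optimized $T_0$, and we do not claim that it covers the horizons used in the experiments of [1]. Discretization errors, partial terminal constraints and pointwise state constraints are not treated here.

## References

[1] H. Wang, D. Wu, C. Yu, Solutions of nonlinear optimal control problems using quasilinearization and Fenchel duality, arXiv:2201.07483.

[2] R. Bellman, R. Kalaba, *Quasilinearization and Nonlinear Boundary-Value Problems*, Elsevier, 1965.

[3] R. S. Burachik, C. Y. Kaya, S. N. Majeed, A duality approach for solving control-constrained linear-quadratic optimal control problems, SIAM J. Control Optim. 52 (2014).

[4] A. L. Dontchev, W. W. Hager, A. B. Poore, B. Yang, Optimality, stability, and convergence in nonlinear control, Appl. Math. Optim. 31 (1995).

[5] Y. Feng, H. Zhang, Convergence analysis of Newton methods for nonlinear optimal control problems, arXiv:2609.30117.

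[6] K. Baumgärtner, F. Messerer, M. Diehl, Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming, arXiv:2301.04047.

[7] Y. Mao, M. Szmuk, B. Açıkmeşe, Successive convexification of non-convex optimal control problems and its convergence properties, IEEE Conference on Decision and Control, 2016.

[8] R. Bonalli, T. Lew, M. Pavone, Analysis of theoretical and numerical properties of sequential convex programming for continuous-time optimal control, IEEE Trans. Automat. Control 68 (2023).

[9] V. Roulet, S. Srinivasa, M. Fazel, Z. Harchaoui, On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control, arXiv:2204.02322.

[10] B. T. Polyak, Convexity of the reachable set of nonlinear systems under $L_2$ bounded controls, Dyn. Contin. Discrete Impuls. Syst. Ser. A 11 (2004).

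[11] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974).

[12] H. J. Sussmann, A bang-bang theorem with bounds on the number of switchings, SIAM J. Control Optim. 17 (1979).

[13] G. M. Sklyar, S. Yu. Ignatovich, Moment approach to nonlinear time optimality, SIAM J. Control Optim. 38 (2000).

[14] A. J. Krener, The high order maximal principle and its application to singular extremals, SIAM J. Control Optim. 15 (1977).

[15] A. Saccon, J. Hauser, A. P. Aguiar, Optimal control on Lie groups: the projection operator approach, IEEE Trans. Automat. Control 58 (2013).

[16] K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, J. Differential Equations 264 (2018).

[17] R. Vinter, *Optimal Control*, Birkhäuser, 2000.
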